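\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{bbm}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{A Short Proof of the PDAC Local Variance Bound via Random Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rehearsal-based Continual Learning (CL), a small random buffer stands in for past data, and the predictions of a model trained on it depend on which samples were drawn. Gao et al. bounded the variance of these predictions in each local region of the sample space, and built the Probability Density-Aware Coreset (PDAC) method on that bound. Their proof uses two auxiliary lemmas, a double binomial sum and separate estimates of two moments. In this paper, we derive the bound from two elementary inequalities. We first center the prediction at that of a model trained on an independent local buffer. We then bound the resulting distance by indicators that record what each buffer misses. Taking expectations gives the original formula term by term, with the additive error $4\gamma^2$ lowered to $\gamma^2$. The argument needs no lemma, holds at every input, and gives a bound for every buffer distribution. Finally, we show that the closed form can fail without either of two sampling conditions used in the original proof.
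\end{abstract}

\begin{IEEEkeywords}
Continual Learning, Coreset Selection, Variance Bounds, Algorithmic Stability
\end{IEEEkeywords}

\section{Introduction}
A neural network that learns tasks one after another tends to lose its accuracy on the earlier ones \cite{french}. Rehearsal-based Continual Learning (CL) counters this by keeping a few old samples and training on them again \cite{chaudhry}. Since the buffer is small, it matters which samples are kept, and this choice is the subject of Coreset Selection (CS).

Gao et al. \cite{pdac} study the choice through the variance of the buffer-trained model. They cut the sample space into small regions. Their main theorem \cite[Theorem IV.1]{pdac} bounds the variance in a region in terms of the buffer size, the number of training samples in the region, and the probability of drawing from it. This theorem motivates their Probability Density-Aware Coreset (PDAC) method.

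Their proof takes several pages. It writes the centered prediction as a sum of three vectors and expands the squared norm into six terms, which leaves a first and a second moment to estimate. Each moment is then treated by conditioning on the sizes of two local buffers, applying a lemma on the Hausdorff distance between random subsets, and summing over both sizes against binomial weights.

All of these computations can be avoided, for the following reason: \textbf{a variance is at most the mean squared distance to any independent center, and a model trained on an independent local buffer is a suitable center}. With this choice, one triangle inequality produces the constants of the theorem. What remains depends only on the probabilities that the buffer misses a region or a sample, so the sizes of the local buffers never enter.

This paper makes three contributions:
\begin{itemize}
\item We give a short, self-contained proof of the local variance bound under the hypotheses used in \cite{pdac}, with $\gamma^2$ in place of $4\gamma^2$.
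\item The same proof gives a pointwise bound for every buffer distribution, including unequal weights and sampling without replacement.
\item We show by example that the two sampling conditions used in the original proof cannot be dropped from the closed form.
\end{itemize}

\section{Related Works}
\subsection{Coreset Selection for Rehearsal}
Borsos et al. \cite{borsos} and Hao et al. \cite{hao} choose the buffer by bilevel optimization. Gao et al. \cite{pdac} sample it according to an estimated density, and Shanbhag et al. \cite{cares} use a density-weighted coverage objective. The closest work to ours is \cite{pdac}, whose appendix contains the only earlier proof of the bound that we know of. The assumptions and the form of the bound come from that paper. So do three ingredients that we keep: a second local buffer, the distinction between empty and nonempty local buffers, and a union bound over samples. Our changes are to use the second buffer as the center from the outset and to apply the union bound without conditioning. We invoke no result of \cite{pdac}.

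\subsection{Variance and Stability under Resampling}
Bounding a variance by means of independent copies is classical, as in Steele's form of the Efron--Stein inequality \cite{steele}. So is the fact that the mean minimizes the expected squared distance. Conditions that limit how a learner reacts to changes in its data go under the name of algorithmic stability \cite{bousquet}. Soloff et al. \cite{soloff} and Barber and Samworth \cite{barber} express stability guarantees for bagging through the inclusion probabilities of the resampling scheme. Our general bound is also stated through such probabilities, but it assumes stability and controls a single resampled model.

\section{Problem Formulation}
We adopt the setting of \cite{pdac}. A training set $\mathcal S=\{\bm z_j\}_{j=1}^n$ in $\mathcal Z=\mathcal X\times\mathcal Y$ is fixed throughout, and its samples are told apart by their indices. The memory buffer $\mathcal M$ is a random collection of $N$ samples from $\mathcal S$, possibly with repetitions. Empirical Risk Minimization (ERM) assigns a parameter $\hat{\bm\theta}_{\mathcal D}$ to each dataset $\mathcal D$, with a fixed value for $\mathcal D=\emptyset$. The Softmax output of the resulting model is $f^\sigma(\bm x;\hat{\bm\theta}_{\mathcal D})\in[0,1]^K$. The quantity to be bounded is
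\begin{equation}
V(\bm x)=\operatorname{tr}\left[\operatorname{Cov}_{\mathcal M\mid\mathcal S}\left[f^\sigma(\bm x;\hat{\bm\theta}_{\mathcal M})\right]\right].
\end{equation}

The input space is partitioned into units $\mathcal X_1,\dots,\mathcal X_{L_m}$ of diameter at most $m$, and $\mathcal Z_i=\mathcal X_i\times\mathcal Y$ is the $i$-th local region. We write $\mathbb E_{\bm z\mid\mathcal Z_i}$ for the average over a test sample $\bm z=(\bm x,y)$ conditioned to lie in $\mathcal Z_i$. Let $\mathcal I_i=\{j:\bm z_j\in\mathcal Z_i\}$ and $l_i=|\mathcal I_i|$, and call $\mathcal M_i=\mathcal M\cap\mathcal Z_i$ the local buffer. The distribution of $\mathcal M$ will matter only through the miss probabilities
\begin{equation}
q_i=\mathbb P(\mathcal M_i=\emptyset),\qquad r_j=\mathbb P(\bm z_j\notin\mathcal M).
\end{equation}
Tab.~\ref{tab:symbols} collects the notation.

\begin{table}[h]
\centering
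\caption{Notation}
\label{tab:symbols}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\mathcal S$, $n$ & Training set and its size\\
$\mathcal M$, $N$ & Random buffer and its size\\
$\mathcal Z_i$, $\mathcal M_i$ & Local region and the part of $\mathcal M$ inside it\\
$m$ & Bound on the diameter of a unit\\
$\mathcal I_i$, $l_i$ & Indices and number of training samples in $\mathcal Z_i$\\
$V(\bm x)$ & Variance of the prediction at $\bm x$\\
$q_i$, $r_j$ & Probabilities that $\mathcal M$ misses $\mathcal Z_i$, or $\bm z_j$\\
$\pi$, $\mathrm p_i$ & Sampling weights and their share in $\mathcal Z_i$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Role of Miss Probabilities in Local Variance}
We now ask: \textit{how much can a prediction vary, given only how often the buffer misses nearby data?} This section states the results, and the Appendix proves them.

\subsection{Variance in a Single Region}
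The two assumptions on the learner are those of \cite{pdac}. The first expresses locality and the second stability.

\begin{assumption}
\label{as:local}
There is $\gamma\ge0$ such that, for every possible buffer $\mathcal M$, every $i$ and every $\bm x\in\mathcal X_i$,
\begin{equation*}
\big\|f^\sigma(\bm x;\hat{\bm\theta}_{\mathcal M})-f^\sigma(\bm x;\hat{\bm\theta}_{\mathcal M_i})\big\|_2\le\gamma.
\end{equation*}
\end{assumption}

\begin{assumption}
\label{as:stable}
There is a bounded non-decreasing function $\phi\ge0$ such that, for all distinct datasets $\mathcal D,\mathcal D'$ and all $\bm x\in\mathcal X$,
\begin{equation*}
\big\|f^\sigma(\bm x;\hat{\bm\theta}_{\mathcal D})-f^\sigma(\bm x;\hat{\bm\theta}_{\mathcal D'})\big\|_2\le\phi\big(h(\mathcal D,\mathcal D')\big),
\end{equation*}
where $h$ is the Hausdorff distance. We put $u_0=\inf\phi=\phi(0)$ and $u=\sup\phi$.
\end{assumption}

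As in \cite{pdac}, two nonempty datasets in one region are at distance at most $m$, and at distance $0$ if they contain the same samples up to repetition. The empty dataset is at distance $\infty$ from every other, with $\phi(\infty)=u$. We need nothing else about $h$.

The closed form in \cite{pdac} concerns a buffer drawn according to weights $\pi$, and is expressed through $\mathrm p_i=\sum_{j\in\mathcal I_i}\pi(\bm z_j)/\sum_{k=1}^n\pi(\bm z_k)$. It is proved there under the following sampling conditions:

\noindent(\textbf{S1}) The $N$ draws are independent, and each selects $\bm z_j$ with probability proportional to $\pi(\bm z_j)$.

\noindent(\textbf{S2}) Training samples in the same region have equal weights.

These conditions are not listed in the statement of \cite[Theorem IV.1]{pdac}. Its proof uses \textbf{S1} when it gives $|\mathcal M_i|$ a binomial law, and \textbf{S2} when it applies a lemma on uniform sampling inside a region. Proposition~\ref{prop:needed} below shows that the statement is false if either is omitted. Part (a) of the next theorem needs neither.

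\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:local} and \ref{as:stable} hold, and set
\begin{gather*}
C_0=(u_0+2\gamma)u_0,\qquad C_1=2(u+2\gamma)u-C_0,\\
C_2=(\phi(m)+2\gamma)\phi(m)-C_0.
\end{gather*}
(a) For every distribution of $\mathcal M$, every $i$ and every $\bm x\in\mathcal X_i$, we have $V(\bm x)\le U_i+\gamma^2$, where
\begin{equation}
\label{eq:general}
U_i=(1-q_i)(C_0+q_iC_1)+2C_2\sum_{j\in\mathcal I_i}(r_j-q_i)(1-r_j).
\end{equation}
(b) In particular, under \textbf{S1} and \textbf{S2},
\begin{equation}
\label{eq:closed}
\begin{aligned}
&\mathbb E_{\bm z\mid\mathcal Z_i}V(\bm x)\le\gamma^2+\mathbbm 1(\mathcal Z_i\cap\mathcal S\ne\emptyset)\\
&\quad\cdot\bigg[\Big(1-(1-\mathrm p_i)^N\Big)\Big[C_0+(1-\mathrm p_i)^NC_1\Big]\\
&\qquad+2l_iC_2\Big[(1-\mathrm p_il_i^{-1})^N-(1-\mathrm p_i)^N\Big]\\
&\qquad\qquad\cdot\Big(1-(1-\mathrm p_il_i^{-1})^N\Big)\bigg].
\end{aligned}
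\end{equation}
\end{theorem}

\noindent\textbf{Remark.} Eq.~\eqref{eq:closed} is \cite[Theorem IV.1]{pdac}, with the same $C_0,C_1,C_2$ and with $\gamma^2$ in place of $4\gamma^2$. The proof explains each part of the formula. The constants come from the identity $(\gamma+t)^2=\gamma^2+(t+2\gamma)t$ at $t=u_0$, $u$ and $\phi(m)$. The product $(r_j-q_i)(1-r_j)$ is the probability that a local buffer contains $\bm z_j$ while an independent one is nonempty and lacks it.

\subsection{Variance over the Whole Sample Space}
Averaging over the regions bounds the overall variance.

\begin{corollary}
\label{cor:global}
Under Assumptions \ref{as:local} and \ref{as:stable}, for every distribution of $\mathcal M$,
\begin{equation}
\mathbb E_{\bm z}V(\bm x)\le\gamma^2+\sum_{i:\,l_i\ge1}\mathbb P(\bm z\in\mathcal Z_i)\,U_i.
\end{equation}
\end{corollary}

\noindent\textbf{Remark.} Under \textbf{S1} and \textbf{S2}, $U_i$ equals the large bracket in Eq.~\eqref{eq:closed}. This recovers \cite[Corollary IV.1]{pdac}, again with $\gamma^2$ in place of $4\gamma^2$.

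\subsection{Necessity of the Sampling Conditions}
The last result plays no part in the proof of Theorem~\ref{thm:main}. It explains why part (b) carries the conditions \textbf{S1} and \textbf{S2}.

\begin{proposition}
\label{prop:needed}
There are ERM learners that satisfy Assumptions \ref{as:local} and \ref{as:stable} with $\gamma=0$ and violate Eq.~\eqref{eq:closed} in each of the following cases: (i) \textbf{S1} holds, but the weights vary inside a region; (ii) \textbf{S2} holds, but the buffer is drawn without replacement.
\end{proposition}

\noindent\textbf{Remark.} Since $\gamma=0$, the examples apply equally to the version with $4\gamma^2$. When weights are assigned sample by sample, as they are in the PDAC algorithm, part (a) is the bound to use. Under \textbf{S1} alone it is still explicit: for weights that sum to $1$, we have $q_i=(1-\mathrm p_i)^N$ and $r_j=(1-\pi(\bm z_j))^N$.

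\section{Conclusion And Future Works}
We have proved the local variance bound behind PDAC by centering at an independently trained local model and counting the samples on which two local buffers disagree. The proof dispenses with the cross terms, the conditioning on buffer sizes and the binomial sums of the original argument. It also lowers the additive error and applies to any buffer distribution.

Like the original theorem, our result controls only the variance. The sampling rule also affects the bias of the buffer-trained model, and a comparable local bound on that term would be a natural next step.

\appendix
\section*{Proof of Theorem \ref{thm:main}}
Fix $\bm x\in\mathcal X_i$, and write $F(\mathcal D)=f^\sigma(\bm x;\hat{\bm\theta}_{\mathcal D})$ and $g(t)=(t+2\gamma)t$. The function $g$ is increasing on $[0,\infty)$, and
\begin{equation*}
C_0=g(u_0),\quad C_1=2g(u)-C_0,\quad C_2=g(\phi(m))-C_0\ge0.
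\end{equation*}
Let $A=\mathcal M_i$, let $B$ have the same law as $A$ and be independent of $\mathcal M$, and put $\Delta=\|F(A)-F(B)\|_2$.

\textit{Centering.} For every fixed vector $\bm c$,
\begin{equation*}
\mathbb E\|F(\mathcal M)-\bm c\|_2^2=V(\bm x)+\|\mathbb EF(\mathcal M)-\bm c\|_2^2\ge V(\bm x).
\end{equation*}
By independence, we may take $\bm c=F(B)$ and average over $B$. Assumption~\ref{as:local} and the triangle inequality then give
\begin{equation}
\label{eq:center}
\begin{aligned}
V(\bm x)&\le\mathbb E\|F(\mathcal M)-F(B)\|_2^2\\
&\le\mathbb E(\gamma+\Delta)^2=\gamma^2+\mathbb E\,g(\Delta).
\end{aligned}
\end{equation}

\textit{Counting.} Let $E_k$ be the event that exactly $k$ of $A,B$ are nonempty. Let $W$ be the number of $j\in\mathcal I_i$ for which one of $A,B$ contains $\bm z_j$ while the other is nonempty and lacks it. Then
\begin{equation}
\label{eq:count}
g(\Delta)\le g(u)\mathbbm 1(E_1)+C_0\mathbbm 1(E_2)+C_2W.
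\end{equation}
Indeed, $\Delta=0$ on $E_0$, and Assumption~\ref{as:stable} covers the other cases. On $E_1$ we have $\Delta\le u$. On $E_2$ with $W=0$, the two buffers contain the same samples, so $\Delta\le u_0$. On $E_2$ with $W\ge1$, we have $\Delta\le\phi(m)$, so $g(\Delta)\le C_0+C_2$.

A local buffer is empty with probability $q_i$. For $j\in\mathcal I_i$, it contains $\bm z_j$ with probability $1-r_j$, and hence it is nonempty and lacks $\bm z_j$ with probability $r_j-q_i$. Since $A$ and $B$ are independent, the right-hand side of Eq.~\eqref{eq:count} has expectation
\begin{equation*}
\begin{aligned}
&2q_i(1-q_i)g(u)+(1-q_i)^2C_0\\
&\qquad+2C_2\sum_{j\in\mathcal I_i}(r_j-q_i)(1-r_j)=U_i.
\end{aligned}
\end{equation*}
Together with Eq.~\eqref{eq:center}, this proves (a).

If $l_i=0$, then $q_i=1$ and $U_i=0$. Otherwise, \textbf{S1} and \textbf{S2} give $q_i=(1-\mathrm p_i)^N$ and $r_j=(1-\mathrm p_il_i^{-1})^N$ for each of the $l_i$ indices $j\in\mathcal I_i$. Substituting these values in (a) and averaging over $\bm z\in\mathcal Z_i$ proves (b). \hfill$\square$

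\section*{Proof of Corollary \ref{cor:global}}
Integrate the bound of Theorem~\ref{thm:main}(a) over $\bm z$, and recall that $U_i=0$ when $l_i=0$. \hfill$\square$

\section*{Proof of Proposition \ref{prop:needed}}
Let the input be uniform on $\mathcal X=\{1,\dots,n\}$, let there be two classes, and let the training sample $\bm z_j$ have input $j$. For $\theta\in\{0,1\}$, take the logits $(0,\theta\,\mathbbm 1(x=1)\log3)$. The Softmax output is $(1/4,3/4)$ when $\theta=x=1$, and $(1/2,1/2)$ otherwise. Use the loss $\ell(t,y)=t(1-t)$, where $t$ is the probability given to the label $y$. Whatever the label, the loss is $3/16$ in the first case and $1/4$ in the second. Let ERM return $\theta=0$ for ties and for the empty dataset. Then $\hat\theta_{\mathcal D}=1$ exactly when the input $1$ occurs in $\mathcal D$.

The prediction at $x=1$ depends only on whether that input is present, and all other predictions are constant. Hence Assumption~\ref{as:local} holds with $\gamma=0$ for every partition. Datasets at distance $0$ have the same inputs, so Assumption~\ref{as:stable} holds with $\phi(0)=0$ and $\phi(t)=1/\sqrt8$ for $t>0$. With $m=1$ we obtain
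\begin{equation*}
C_0=0,\quad C_1=\tfrac14,\quad C_2=\tfrac18,\quad V(1)=\tfrac18r_1(1-r_1),
\end{equation*}
and $V(x)=0$ for $x\ne1$.

(i) Take $n=N=10$ and the units $\{1,2\},\dots,\{9,10\}$. Draw independently with $\pi(\bm z_1)=0.1$, $\pi(\bm z_2)=0.9$ and all other weights $0$. In the first region, $\mathrm p_1=1$ and $l_1=2$, so the right-hand side of Eq.~\eqref{eq:closed} is $2^{-11}(1-2^{-10})<0.001$. Since $r_1=0.9^{10}\in(0.3,0.4)$, the left-hand side is $r_1(1-r_1)/16>0.01$. By continuity, the violation persists when the other weights are small and positive.

(ii) Take $n=3$, $N=2$, singleton units, and the weights $(\varepsilon,\varepsilon,1-2\varepsilon)$, so that \textbf{S2} holds. Draw successively, each time in proportion to the weights of the samples not yet chosen. As $\varepsilon\to0$, the first draw is $\bm z_3$ with probability tending to $1$, after which $\bm z_1$ and $\bm z_2$ are equally likely. Thus $r_1\to1/2$, and the left-hand side of Eq.~\eqref{eq:closed} for the first region tends to $1/32$. The right-hand side equals $\frac14(1-\varepsilon)^2\big(1-(1-\varepsilon)^2\big)$, which tends to $0$. \hfill$\square$

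\end{document}
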